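# The Number of Cells with at Least r Particles in an Equiprobable Allocation Is a Sum of Independent Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ particles be allocated independently to $N$ equiprobable cells. It is classical that the number of empty cells is distributed as a sum of independent indicators. We prove the same for the number of cells with at least $r$ particles, for all $n$, $N$ and $r$. More generally, it holds for the number of unfilled cells when the cells have i.i.d. random levels satisfying a Pólya frequency condition. This condition covers binomial, Poisson and geometric levels, and it cannot be replaced by log-concavity. The theorem extends to the symmetric Pólya and hypergeometric schemes. Under its assumptions the success probabilities for consecutive $n$ interlace, the set of unfilled cells is strongly Rayleigh, and large deviation formulas hold with absolute constants.

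**Key words and phrases.** Count statistics, large deviations, multinomial distribution, random levels, real zeros, strongly Rayleigh measure.

**MSC (2020):** 60C05, 60F10, 26C10

## 1. Introduction

Let $n$ particles be thrown independently into $N$ equiprobable cells, and let $\eta_m=\eta_m(n)$ be the frequency of cell $m$. Give the cells levels $\nu_1,\dots,\nu_N$. These are independent copies of a non-negative integer-valued random variable (r.v.) $\nu$, and they are independent of the allocation. A cell is unfilled while its frequency is below its level. We study the count statistics

$$\Phi_N=\Phi_N(n)=\sum_{m=1}^N I\{\eta_m<\nu_m\},\qquad w_r=\sum_{m=1}^N I\{\eta_m\ge r\}. \tag{1.1}$$

If $\nu\equiv r$, then $\Phi_N=N-w_r$.

The summands in (1.1) are dependent, and the usual approach compares them with functions of independent Poisson r.v.s. In this way Ivchenko and Mirakhmedov (1995) obtained Cramér's formula when $n/N$ has a finite positive limit. Mirakhmedov (2022, Theorem 4.8) treats $\Phi_N$ also for $n/N\to0$ and $n/N\to\infty$, in narrower zones. Those results suggest a question about finite $n$ and $N$: *is $\Phi_N$ exactly a sum of independent indicators?* Equivalently, does the polynomial $Ey^{\Phi_N}$ have only real zeros?

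For $\nu\equiv1$ the answer is known to be yes. See Harris and Park (1971), Vatutin and Mikhailov (1982), who also cover allocation by complexes, and the survey of Pitman (1997). In that case $\Phi_N(n)$ is a Markov chain whose transition operator preserves real zeros. For $r\ge2$ the Markov property is lost, and we have not found the representation in the literature.

The closest results concern negative dependence. The indicators $I\{\eta_m\ge r\}$ are negatively associated (Dubhashi and Ranjan, 1998), and even conditionally so (Kahn and Neiman, 2012). Bartroff, Goldstein and Işlak (2018) give concentration inequalities for such counts. These theorems allow unequal cell probabilities, for which the representation is false.

We show that the answer is yes for every constant level and for a large class of random levels, but not for all level distributions. The proof fixes $y<0$ and regards $Ey^{\Phi_N(n)}$ as a sequence in $n$. This sequence changes sign exactly $N$ times, and that forces the zeros in $y$ to be real. The tools are classical: Descartes' rule, the variation diminishing property of Pólya frequency sequences (Karlin, 1968), and Sturm's way of counting zeros.

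Section 2 states the representation and its limits. Section 3 applies it to large deviations, and Section 4 to particular statistics. The proofs are in Section 5, and auxiliary Assertions are in the Appendix.

We write $\lambda_n=n/N$, and $[t^n]V$ for the coefficient of $t^n$ in a power series $V$. The standard normal density and tail are $\varphi$ and $Q$. The positive constants $c$, $C$ and those implied by $O(\cdot)$ are absolute unless stated otherwise.

## 2. General Results

The method applies to a family of schemes. Fix $\kappa\ge0$, or $\kappa=-1/K$ with $K$ a positive integer. After $n$ particles have been placed, let the next one enter cell $m$ with probability

$$\frac{1+\kappa\eta_m(n)}{N+\kappa n}. \tag{2.1}$$

- The case $\kappa=0$ is the multinomial scheme of Section 1.
- The case $\kappa>0$ is the Pólya scheme; $\kappa=1$ gives Bose–Einstein allocation.
- The case $\kappa=-1/K$ is the hypergeometric scheme with $K$ places per cell. Here we assume $\nu\le K$.

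The admissible $n$ are $0\le n\le NK$ in the last case, and all $n\ge0$ otherwise. We always assume $P\{\nu=0\}<1$. Set

$$a_j=\frac1{j!}\prod_{i=0}^{j-1}(1+\kappa i),\qquad H(t)=\sum_{j\ge1}ja_jP\{\nu=j\}t^{j-1}.$$

In the multinomial scheme $H(t)=\sum_{j\ge0}P\{\nu=j+1\}t^j/j!$.

**Condition (P).** There are $h>0$, an integer $l\ge0$, and $\gamma,\alpha_i,\delta_i\ge0$ with $\sum(\alpha_i+\delta_i)<\infty$, such that

$$H(t)=h\,t^le^{\gamma t}\prod_i\frac{1+\alpha_it}{1-\delta_it}. \tag{2.2}$$

This is the general form of the generating function of a Pólya frequency sequence. For a constant level $H$ is a monomial, so (P) holds.

**Theorem 2.1.** In the scheme (2.1), let the levels satisfy (P). Then for every $N\ge1$ and every admissible $n$ there are numbers $1\ge\rho_1(n)\ge\dots\ge\rho_N(n)\ge0$ such that

$$Ey^{\Phi_N(n)}=\prod_{i=1}^N\big(1-\rho_i(n)+\rho_i(n)y\big). \tag{2.3}$$

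That is, $\Phi_N(n)$ is distributed as a sum of $N$ independent indicators. If $n+1$ is also admissible, then

$$\rho_1(n)\ge\rho_1(n+1)\ge\rho_2(n)\ge\rho_2(n+1)\ge\dots\ge\rho_N(n)\ge\rho_N(n+1). \tag{2.4}$$

A random set $U\subseteq\{1,\dots,N\}$ is *strongly Rayleigh* if $E\prod_{m\in U}y_m\ne0$ whenever all $\operatorname{Im}y_m>0$. This property implies conditional negative association, also under external fields (Borcea, Brändén and Liggett, 2009).

**Corollary 2.1.** Under the assumptions of Theorem 2.1 the set of unfilled cells is strongly Rayleigh. The number of unfilled cells in any fixed group of cells is a sum of independent indicators. The sequence $P\{\Phi_N=k\}/\binom Nk$ is log-concave.

The next theorem shows that some restriction on the levels is needed, and that the equality of cell probabilities cannot simply be dropped.

**Theorem 2.2.** For independently allocated particles, $Ey^{\Phi_N}$ has non-real zeros in each of the following cases.

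(i) The cells are equiprobable, $N=n=3$, and $P\{\nu=1\}=1-P\{\nu=3\}\in(0,1/6)$.

(ii) The cells are equiprobable, $\nu$ has the log-concave law $P\{\nu=j\}\propto\varepsilon^{-j}$, $j=1,2,3$, and $\varepsilon$, $N$, $n$ are suitably chosen.

(iii) $\nu\equiv1$, $N=6$, $n=3$, and the cell probabilities are $(1-5\varepsilon,\varepsilon,\dots,\varepsilon)$ with $\varepsilon>0$ small.

Failures of the kind in (iii) were observed earlier; see Kahn and Neiman (2012, Section 1).

**Remark 2.1.** For $\kappa=0$ and levels in $\{1,2,3\}$, condition (P) reads $P\{\nu=2\}^2\ge2P\{\nu=1\}P\{\nu=3\}$. Part (ii) shows that the factor 2 cannot be replaced by 1. We do not know whether (P) is necessary for (2.3) to hold for all $N$ and $n$.

**Remark 2.2.** Theorem 2.1 has no analogue for the number $\mu_r$ of cells with exactly $r\ge1$ particles. In the multinomial scheme with $N\ge2$ and $n=Nr$, this statistic takes the values $0$ and $N$ but not $N-1$.

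## 3. Application to the Probabilities of Large Deviations

Set

$$A=E\Phi_N,\qquad \sigma^2=Var\,\Phi_N,\qquad \psi(\theta)=\ln Ee^{\theta\Phi_N},\qquad \mathcal R(u)=e^{u^2/2}Q(u).$$

Once (2.3) is known, exponential tilting gives bounds that are uniform in $n$, $N$, $\kappa$ and the level distribution.

**Theorem 3.1.** Let the assumptions of Theorem 2.1 hold.

(i) If $\sigma\ge1$ and $0\le x\le\sigma/2$, then

$$P\{\Phi_N\ge A+x\sigma\}=Q(x)e^{M(x)}\Big(1+O\Big(\frac{1+x}{\sigma}\Big)\Big), \tag{3.1}$$

where $M(x)=x^2/2-\sup_\theta\{\theta(A+x\sigma)-\psi(\theta)\}$ and $|M(x)|\le Cx^3/\sigma$.

(ii) Let $k\ge A$ be any integer smaller than the largest possible value of $\Phi_N$. Define $\theta\ge0$ and $s>0$ by $\psi'(\theta)=k$ and $s^2=\psi''(\theta)$. If $s\ge1$, then

$$P\{\Phi_N\ge k\}=e^{\psi(\theta)-\theta k}\,\frac{\theta}{1-e^{-\theta}}\,\mathcal R(\theta s)\big(1+O(1/s)\big), \tag{3.2}$$

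where the fraction is read as 1 at $\theta=0$.

Both statements also hold with $N-\Phi_N$ in place of $\Phi_N$.

In the multinomial scheme the width of the zone in (3.1) can be read off from a single cell.

**Theorem 3.2.** Let $\kappa=0$, $N\ge3$, $n\ge2$, and let (P) hold. Put $q=P\{\eta_1<\nu_1\}$ and $\omega=P\{\nu\ne1\}+\min(1,\lambda_n)P\{\nu=1\}$. Then

$$c\,\omega Nq(1-q)\le\sigma^2\le Nq(1-q).$$

## 4. Application to Special Statistics

### 4.1. The statistic $w_r$

**Corollary 4.1.** In every scheme (2.1), for every $r\ge1$ (with $r\le K$ if $\kappa<0$), $w_r$ is a sum of $N$ independent indicators.

Suppose further that $\kappa=0$, $N\ge3$ and $r\ge2$, and put $\Delta=\min(Ew_r,N-Ew_r)$. Then $c\Delta\le Var\,w_r\le\Delta$. If $\Delta\ge C$, Cramér's formula (3.1) holds for both tails of $w_r$ in the zone $0\le x\le c\sqrt\Delta$.

Here $r$ may depend on $n$ and $N$ in any way. The order of the zone is exact, because one of the two tail probabilities vanishes for $x>C\sqrt\Delta$.

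### 4.2. Random levels

**Theorem 4.1.** In the multinomial scheme, condition (P) holds in the following cases.

(i) $\nu$ is the sum of finitely many independent indicators and an independent Poisson r.v., where either part may be absent.

(ii) $P\{\nu=j\}=\binom{j+k-1}{k-1}(1-b)^kb^j$ for $j\ge0$, where $0<b<1$ and $k\ge1$ is an integer.

Changing the atom of $\nu$ at zero, with the other probabilities rescaled proportionally, does not affect (P). So both versions of the geometric law are included.

**Remark 4.1.** Fix a level distribution satisfying (P). If $\lambda_n\to0$ and $P\{\nu=0\}>0$, the zone in (3.1) has order $\sqrt N$. The zone in Mirakhmedov (2022, Theorem 4.8) is $x=o(n^{1/4})$. If $\lambda_n\to\infty$, our zone has order $\sqrt{Nq}$, and the restriction $x=o((N/\lambda_n)^{1/4})$ of that theorem is not needed.

That theorem is stated for other levels too, including power-law levels, which do not satisfy (P). It also uses Poisson approximations to the mean and variance, whereas we use their exact values.

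### 4.3. Waiting times and spacings

**Corollary 4.2.** Under the assumptions of Theorem 2.1, let $T_k$ be the least $n$ at which $k$ or more cells are filled. There are independent r.v.s $\tau_1,\dots,\tau_N$ such that, for each $k$, $T_k$ is distributed as the $k$-th smallest of them.

In particular, the time needed to collect $r$ complete sets of equiprobable coupons is distributed as a maximum of $N$ independent times, and the time of the first $r$-fold coincidence as their minimum.

**Corollary 4.3.** Let $(U_1,\dots,U_N)$, $N\ge2$, have the Dirichlet law with equal parameters $\alpha>0$, and let $0<a<1$. Then $\sum_mI\{U_m>a\}$ is a sum of $N$ independent indicators.

For $\alpha=1$ this is the number of gaps left by $N$ random arcs of length $a$ on a circle of unit circumference.

## 5. Proofs

For a real sequence, $S(\cdot)$ denotes its number of sign changes, zeros being ignored. For a power series it refers to the sequence of coefficients. Put $u_n(y)=Ey^{\Phi_N(n)}$.

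**Proposition 5.1.** Let (P) hold and $\nu\ge1$. For every $y<0$ the sequence $(u_n(y))$, taken over all admissible $n$, has exactly $N$ sign changes.

**Proof.** Let $f(t)=\sum a_jt^j$. This equals $e^t$ if $\kappa=0$, and $(1-\kappa t)^{-1/\kappa}$ otherwise. By (2.1),

$$P\{\eta_1=j_1,\dots,\eta_N=j_N\}=\frac{a_{j_1}\cdots a_{j_N}}{Z_n},\qquad Z_n=\frac1{n!}\prod_{i=0}^{n-1}(N+\kappa i),$$

whenever $j_1+\dots+j_N=n$. Fix $y<0$ and set

$$b_j=Ey^{I\{j<\nu\}}=y+(1-y)P\{\nu\le j\},\qquad F(t)=\sum_{j\ge0}a_jb_jt^j.$$

Then

$$F(t)^N=\sum_nZ_nu_n(y)t^n. \tag{5.1}$$

Since $Z_n>0$ for admissible $n$, we must show that $S(F^N)=N$.

*Upper bound.* From $(j+1)a_{j+1}=(1+\kappa j)a_j$ and $b_{j+1}-b_j=(1-y)P\{\nu=j+1\}$ we get

$$(1-\kappa t)F'-F=(1-y)H.$$

Therefore

$$(1-\kappa t)(F^N)'-NF^N=N(1-y)HF^{N-1}.$$

Compare the coefficients of $t^n$, using (5.1) and $(n+1)Z_{n+1}=(N+\kappa n)Z_n$. For admissible $n+1$ this gives

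$$(n+1)Z_{n+1}\big(u_{n+1}(y)-u_n(y)\big)=N(1-y)[t^n]HF^{N-1}. \tag{5.2}$$

By (5.2) and Assertion 1(b), (c),

$$S(F^N)\le1+S(HF^{N-1})\le1+S(F^{N-1}).$$

The series $F$ does not depend on $N$, and $S(F^0)=0$. Induction gives $S(F^N)\le N$.

*Lower bound.* We have $F(0)=y<0$. Let $t$ increase to the radius of convergence of $f$, which is infinite for $\kappa\le0$. The ratio $F(t)/f(t)$ is the average of the $b_j$ with weights $a_jt^j/f(t)$. If $\kappa\ge0$, each weight tends to zero, and $b_j\to1$ as $j\to\infty$. If $\kappa=-1/K$, the weights concentrate at $j=K$, where $b_K=1$. In both cases $F(t)/f(t)\to1$.

Hence $F$ has a zero $t_0>0$ inside its disc of convergence. The series $F^N$ vanishes at $t_0$ to order at least $N$, so $S(F^N)\ge N$ by Assertion 1(d). ∎

**Proof of Theorem 2.1.** First let $\nu\ge1$. Fix an admissible $n$, and for $y<0$ put

$$V_n(y)=S\big(u_0(y),\dots,u_n(y)\big),\qquad V_n^*(y)=S\big(u_n(y),u_{n+1}(y),\dots\big).$$

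By Proposition 5.1, $V_n(y)+V_n^*(y)=N$ if $u_n(y)\ne0$. If $u_n(y)=0$, this sum is $N$ or $N-1$.

Take any $y_0<0$. The sign changes counted at $y_0$ are witnessed by finitely many non-zero terms, and these keep their signs near $y_0$. So $V_n(y)\ge V_n(y_0)$ and $V_n^*(y)\ge V_n^*(y_0)$ in a neighbourhood of $y_0$. In that neighbourhood

$$V_n(y_0)\le V_n(y)\le N-V_n^*(y_0).$$

The two bounds coincide if $u_n(y_0)\ne0$, and they differ by at most one otherwise. Thus $V_n$ is constant on every interval free of zeros of $u_n$, and it changes by at most one across each zero.

Let $e_j$ and $d_j$ be the least and the greatest possible values of $\Phi_N(j)$. These are the lowest and highest powers of $y$ in $u_j$. We have $e_0=d_0=N$. One particle fills at most one cell, so both $e_j-e_{j+1}$ and $d_j-d_{j+1}$ belong to $\{0,1\}$.

The sign of $u_j(y)$ is $(-1)^{d_j}$ as $y\to-\infty$, and it is $(-1)^{e_j}$ as $y\uparrow0$. Consequently

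$$V_n(-\infty)=N-d_n,\qquad V_n(0-)=N-e_n.$$

It follows that $u_n$ has at least $d_n-e_n$ distinct negative zeros. The polynomial $u_n(y)/y^{e_n}$ has degree $d_n-e_n$, so these are all of its zeros, and $V_n$ increases by exactly one across each of them.

Since $u_n(1)=1$, we obtain (2.3). Among the $\rho_i(n)$, exactly $e_n$ equal 1 and $N-d_n$ equal 0. The others are $1/(1-y_i)$, where $y_i$ runs over the negative zeros.

The same count shows that, for $y<0$ with $u_n(y)\ne0$,

$$V_n(y)=\#\{i:\rho_i(n)<1/(1-y)\}.$$

By definition $V_n\le V_{n+1}\le V_n+1$. As $1/(1-y)$ runs through $(0,1)$, the first inequality gives $\rho_i(n+1)\le\rho_i(n)$, and the second gives $\rho_{i+1}(n)\le\rho_i(n+1)$. This is (2.4).

Now let $\beta=P\{\nu=0\}>0$. The law of $\nu$ given $\nu\ge1$ satisfies (P), because $H$ is only divided by $1-\beta$. If $\tilde u_n$ is the polynomial for this conditional law, then $u_n(y)=\tilde u_n(\beta+(1-\beta)y)$. This multiplies every $\rho_i(n)$ by $1-\beta$, so (2.3) and (2.4) persist. ∎

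**Proof of Corollary 2.1.** The polynomial $E\prod_my_m^{I\{\eta_m<\nu_m\}}$ is symmetric and affine in each variable, and its diagonal is $u_n$. If it vanished at a point with all $\operatorname{Im}y_m>0$, the Grace–Walsh–Szegő theorem would give a zero of $u_n$ in the upper half-plane. This proves the first claim; the criterion is that of Borcea, Brändén and Liggett (2009).

For the second claim, put $y_m=y$ in the group, let $y_m\to1$ outside it, and apply Hurwitz's theorem. The third claim is Newton's inequality. ∎

**Proof of Theorem 2.2.** It suffices to consider the number $W=N-\Phi_N$ of filled cells.

(i) Put $a=P\{\nu=1\}$ and $v=1-a+ay$. The frequency patterns $(1,1,1)$, $(2,1,0)$ and $(3,0,0)$ give

$$27Ey^W=6v^3+18v^2+3y.$$

The derivative in $y$ is $18av^2+36av+3$, which has no real zero when $0<a<1/6$. So the cubic has only one real zero, and it is simple.

(ii) Suppose that $Ey^W$ has only real zeros for all $\varepsilon$, $N$ and $n$. The argument leading to (5.1) gives

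$$E(1+z)^W=\frac{n!}{N^n}[t^n]e^{Nt}\big(1+zG(t)\big)^N,\qquad G(t)=\int_0^te^{-v}H(v)\,dv.$$

Here $H(t)=aB'(t/\varepsilon)$, where $a=P\{\nu=1\}$ and $B(t)=t+t^2/2+t^3/6$. Thus $G(\varepsilon t)/(a\varepsilon)\to B(t)$ as $\varepsilon\to0$.

Put $z=x/(Na\varepsilon)$ and multiply by $(N\varepsilon)^n$. Let first $\varepsilon\to0$ and then $N\to\infty$. The limit is the monic polynomial

$$L_n(x)=n![t^n]e^{xB(t)}.$$

By Hurwitz's theorem, $L_n(x)=\prod_{i=1}^n(x+n\gamma_{in})$ with $\gamma_{in}\ge0$. Hence the functions

$$D_n(w)=\frac{L_n'(n/w)}{wL_n(n/w)}=\frac1n\sum_{i=1}^n\frac1{1+\gamma_{in}w}$$

are analytic and locally uniformly bounded on $\Omega=\mathbb C\setminus(-\infty,0]$.

Fix $w>0$, and let $t=t(w)>0$ solve

$$tB'(t)=t+t^2+t^3/2=w. \tag{5.3}$$

Take independent Poisson r.v.s $Y_j$ with means $nt^j/(w\,j!)$, $j=1,2,3$. Given $Y_1+2Y_2+3Y_3=n$, the sum $Y=Y_1+Y_2+Y_3$ is at most $n$. Its conditional generating function is $L_n(ny/w)/L_n(n/w)$, so its conditional mean is $nD_n(w)$.

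By (5.3), $E(Y_1+2Y_2+3Y_3)=n$. So the conditioning event contains a point with each $Y_j$ within a bounded distance of its mean, and its probability is at least $c(w)n^{-3/2}$. Deviations of $Y$ of order $n$ from $EY=nB(t)/w$ are exponentially unlikely. Therefore $D_n(w)\to B(t(w))/w$.

By Vitali's theorem, $B(t(w))$ extends analytically to $\Omega$. So does $v=3B(t)-w=2t+t^2/2$. Since $w+2v=t(5+v)$, the function $t(w)$ extends meromorphically to $\Omega$. It satisfies (5.3) there, and hence has no poles.

Finally, $1+2t+3t^2/2>0$ for all real $t$. So the real solution of (5.3) is analytic in a neighbourhood of the whole real axis, and it continues $t(w)$ across the cut. Thus $t(w)$ is entire. By (5.3) it is $O(|w|^{1/3})$ at infinity, so it is constant by Liouville's theorem. This contradicts (5.3).

(iii) As $\varepsilon\to0$ we have $P\{W=1\}\to1$, $P\{W=2\}\sim15\varepsilon$ and $P\{W=3\}\sim60\varepsilon^2$. The quadratic $y^{-1}Ey^W$ therefore has discriminant $(225-240+o(1))\varepsilon^2<0$. ∎

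**Proof of Theorem 3.1.** We follow Cramér's method. For $\theta\ge0$, consider the tilted law $P_\theta\{\Phi_N=j\}=e^{\theta j-\psi(\theta)}P\{\Phi_N=j\}$. By (2.3), under this law $\Phi_N$ is again a sum of independent indicators. Its mean is $a=\psi'(\theta)$ and its variance is $s^2=\psi''(\theta)$. We have

$$P\{\Phi_N\ge a\}=e^{\psi(\theta)-\theta a}J,\qquad J=E_\theta\, e^{-\theta(\Phi_N-a)}I\{\Phi_N\ge a\}.$$

The function $e^{-\theta u}I\{u\ge0\}$ has total variation at most 2. So the first bound of Assertion 2 gives

$$J=\mathcal R(\theta s)+O(1/s). \tag{5.4}$$

The usual bounds on Mills' ratio give $\mathcal R(u)\ge c/(1+u)$ and $|u\mathcal R'(u)|\le\mathcal R(u)$ for $u\ge0$.

(i) For a sum of independent indicators $|\psi'''|\le\psi''$. Hence $e^{-\theta}\le\psi''(\theta)/\sigma^2\le e^\theta$, and

$$1-e^{-\theta}\le\frac{\psi'(\theta)-A}{\sigma^2}\le e^\theta-1.$$

For $x\le\sigma/2$, the equation $\psi'(\theta)=A+x\sigma$ therefore has a root $\theta\le\ln2$. It satisfies $\theta=(x/\sigma)e^{O(\theta)}$ and $\theta s=xe^{O(\theta)}$. It follows that $\mathcal R(\theta s)=\mathcal R(x)(1+O(x/\sigma))$ and

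$$\theta a-\psi(\theta)=\int_0^\theta u\psi''(u)\,du=\frac{x^2}2\big(1+O(x/\sigma)\big).$$

Together with (5.4), this proves (3.1) and the bound on $M$.

(ii) Now $a=k$. If $\theta s\le1$, then $\theta/(1-e^{-\theta})=1+O(1/s)$, and (3.2) follows from (5.4).

Let $\theta s>1$. By the second bound of Assertion 2, $P_\theta\{\Phi_N=k+j\}=\varphi(u/s)/s+O(s^{-2})$ uniformly in $j$ and $u\in[j,j+1]$. Also

$$e^{-\theta j}=\frac{\theta}{1-e^{-\theta}}\int_j^{j+1}e^{-\theta u}du.$$

Summing over $j\ge0$, we obtain

$$J=\frac\theta{1-e^{-\theta}}\Big(\mathcal R(\theta s)+O\Big(\frac1{\theta s^2}\Big)\Big).$$

Since $\mathcal R(\theta s)\ge c/(\theta s)$, this gives (3.2).

The proof applies equally to $N-\Phi_N$, which is also a sum of independent indicators. ∎

**Proof of Theorem 3.2.** We have $\sum\rho_i=Nq$ and $\sigma^2=\sum\rho_i(1-\rho_i)$, so the upper bound follows from concavity. For the lower bound assume $v=q(1-q)>0$.

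Let $X_{mi}$ be the standardized indicator that particle $i$ enters cell $m$. Let $K_k(\eta_m)$ be the $k$-th elementary symmetric function of $X_{m1},\dots,X_{mn}$, divided by $\binom nk^{1/2}$. These are the orthonormal Krawtchouk polynomials. Since $EX_{1i}X_{2i}=-1/(N-1)$,

$$EK_k(\eta_1)K_l(\eta_2)=I\{k=l\}(1-N)^{-k}.$$

Expand $P\{\nu>j\}=q+\sum_{k=1}^ng_kK_k(j)$ for $0\le j\le n$. Then $\sum g_k^2\le v$, and

$$\sigma^2=N(v-g_1^2)+N\sum_{k\ge2}(-1)^kg_k^2(N-1)^{1-k}\ge\tfrac34N(v-g_1^2).$$

Write $\eta=\eta_1$ and $\zeta=I\{\eta_1<\nu_1\}$. The squared correlation of $\eta$ and $\zeta$ is $g_1^2/v$. As $\zeta$ takes only two values, $E(\eta\mid\zeta)$ is linear in $\zeta$. Hence

$$v-g_1^2=\frac{v\Gamma}{Var\,\eta}\ge\frac{v\Gamma}{\lambda_n},\qquad\Gamma=E\big(\eta-E(\eta\mid\zeta)\big)^2.$$

It remains to show that $\Gamma\ge c\,\omega\lambda_n$.

We have $\max_jP\{\eta=j\}\le C\lambda_n^{-1/2}$. So there are absolute constants $\delta>0$ and $\lambda_0$ with the following property. For $\lambda_n\ge\lambda_0$, the probability that $\eta$ is within $\delta\sqrt{\lambda_n}$ of one of the two values of $E(\eta\mid\zeta)$ is at most $1/2$. In this range $\Gamma\ge\delta^2\lambda_n/2$.

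Let $\lambda_n<\lambda_0$ and $\pi_j=P\{\eta=j\}$. Then $\pi_j\ge c\lambda_n^j$ for $j=0,1,2$. Given $\nu_1\ne1$, the value of $\zeta$ is the same at $\eta=0$ and $\eta=1$. Given $\nu_1=1$, it is the same at $\eta=1$ and $\eta=2$. Since $u^2+(1-u)^2\ge1/2$ for all real $u$,

$$2\Gamma\ge P\{\nu\ne1\}\min(\pi_0,\pi_1)+P\{\nu=1\}\min(\pi_1,\pi_2)\ge c\,\omega\lambda_n.\qquad∎$$

**Proof of Corollary 4.1.** Apply Theorems 2.1, 3.1 and 3.2 with $\nu\equiv r$. For $r\ge2$ we have $\omega=1$ and $\Delta/2\le Nq(1-q)\le\Delta$. If $n<2$, then $\Delta=0$ and there is nothing to prove. ∎

**Proof of Theorem 4.1.** (i) If there is no Poisson part, $Et^\nu$ is a polynomial with only real zeros. So is its derivative $\sum_i(i+1)P\{\nu=i+1\}t^i$. We obtain $H$ by dividing the coefficient of $t^i$ by $(i+1)!$, so $H$ has only real zeros by Assertion 3(a). They are non-positive, since the coefficients are non-negative.

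A Poisson part is a limit of binomial r.v.s. The corresponding functions $H$ converge locally uniformly, because their coefficients are bounded by $1/i!$. Assertion 3(b) applies.

(ii) Here $H$ is a positive multiple of $(d/dt)^k(t^{k-1}e^{bt})$. By Rolle's theorem, this is $e^{bt}$ times a polynomial with only real zeros, and its coefficients are non-negative. ∎

**Proof of Corollary 4.2.** By (2.4), $\rho_i(n)$ is non-increasing in $n$. Every cell is eventually filled almost surely, so $\sum_i\rho_i(n)=E\Phi_N(n)$ decreases to 0. Take independent $\tau_i$ with $P\{\tau_i>n\}=\rho_i(n)$. Then

$$P\{T_k\le n\}=P\{N-\Phi_N(n)\ge k\}=P\big\{\#\{i:\tau_i\le n\}\ge k\big\}.\qquad∎$$

**Proof of Corollary 4.3.** In the scheme with $\kappa=1/\alpha$, the vector $(\eta_1,\dots,\eta_N)/n$ converges in distribution to $(U_1,\dots,U_N)$. Hence $w_{\lceil an\rceil}$ converges in distribution to $\sum_mI\{U_m>a\}$. The laws of sums of $N$ independent indicators form a closed set, being a continuous image of $[0,1]^N$. ∎

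## Appendix

The first Assertion is classical; see Pólya and Szegő (1976, Part V) and Karlin (1968). We include its short proof.

**Assertion 1.**

(a) If $v^{(m)}\to v$ termwise, then $S(v)\le\liminf S(v^{(m)})$.

(b) $S(v_0,v_1,\dots)\le1+S(v_1-v_0,v_2-v_1,\dots)$.

(c) If $H$ has the form (2.2), then $S(HV)\le S(V)$ for every real power series $V$.

(d) If a real power series $V\not\equiv0$ vanishes to order at least $N$ at a point $t_0>0$ inside its disc of convergence, then $S(V)\ge N$.

**Proof.** (a) Finitely many non-zero terms keep their signs under small perturbations.

(b) Suppose $v_{n_0},\dots,v_{n_k}$ alternate in sign, where $n_0<\dots<n_k$. For $i=1,\dots,k$, some difference $v_j-v_{j-1}$ with $n_{i-1}<j\le n_i$ has the sign of $v_{n_i}$. This gives $k-1$ sign changes of the differences.

(c) Put $v_{-1}=0$. Inserting $v_j+\alpha v_{j-1}$, with $\alpha\ge0$, between $v_{j-1}$ and $v_j$ creates no sign change. Deleting the old terms creates none either. This handles the factor $1+\alpha t$.

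If $V=(1-\delta t)W$ with $\delta>0$, the numbers $\delta^{-j}v_j$ are the successive differences of the sequence $0,w_0,\delta^{-1}w_1,\dots$. The argument in (b), with the additional index $n_{-1}=-1$, gives $S(W)\le S(V)$. This handles the factor $1/(1-\delta t)$.

Every series (2.2) is a termwise limit of finite products of such factors, multiplied by $ht^l$. Now apply (a).

(d) Suppose $S(V)=k<N$. There is a polynomial $g$ of degree $k$, with no integer zeros, such that $g(n)v_n\ge0$ for all $n$. Then $\sum g(n)v_nt_0^n>0$. But this sum is the value of $g(t\,d/dt)V$ at $t_0$, which is zero. ∎

**Assertion 2** (the Berry–Esseen bound and Platonov's local bound; see Pitman, 1997). Let $Y$ be a finite sum of independent indicators, with mean $a$ and variance $s^2>0$. Then

$$\sup_x|P\{Y\ge a+xs\}-Q(x)|\le\frac Cs,\qquad\sup_{j\in\mathbb Z}\Big|P\{Y=j\}-\frac1s\varphi\Big(\frac{j-a}s\Big)\Big|\le\frac C{s^2}.$$

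**Assertion 3** (Laguerre; see Pólya and Schur, 1914).

(a) If a real polynomial $\sum v_it^i$ has only real zeros, then so has $\sum v_it^i/(i+1)!$.

(b) Let a non-zero entire function be a locally uniform limit of polynomials with non-negative coefficients and only real zeros. Then it has the form (2.2) with all $\delta_i=0$.
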